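# A Tighter Outer Bound for $K$-user Interference Channels and the Many-User Sum-Capacity of Certain Symmetric Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an outer bound for every memoryless interference channel with $K$ users. It implies the general bound of Tuninetti (2011), and its sum-rate can be smaller by a factor that grows without limit in $K$.

For the real symmetric Gaussian channel with cross gain $g\ne0$ and power $P$, the bound shows that the sum-capacity per user is at most $\frac12\log\mu$ as $K\to\infty$. Here $\mu$ is the minimum of $a^2+P(a-bg)^2$ over integers $a\ge1$ and $b$. Lattice codes attain this value whenever $\mu\le|g|\sqrt P$, which holds for a fraction of the gains tending to $3/\pi$ as $P\to\infty$. For all other parameters the value is correct to within $0.161$ bit.

For $g=a/b$ in lowest terms with $a\ge2$, the degrees of freedom are shown to be $(2+o(1))K\log a/\log K$. Fully connected linear channels over a fixed prime field are shown to have sum-capacity $O(\sqrt K)$.

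## I. Introduction

A memoryless $K$-user interference channel ($K$-IFC) is a transition law $P_{Y_1,\dots,Y_K|X_1,\dots,X_K}$ used $n$ times. Transmitter $k$ maps a uniform message of rate $R_k$ to a codeword $X_k^n$, and receiver $k$ estimates that message from $Y_k^n$. The messages are independent. The capacity region is the closure of the set of rate tuples for which all average error probabilities can be driven to zero. We write $C_\Sigma$ for the sum-capacity. Logarithms are natural.

Structured codes can exploit arithmetic relations among the channel gains, whereas the usual genie-aided converses are insensitive to them. *We seek an outer bound that applies to every memoryless channel and that captures these relations precisely enough to give capacity results.*

### A. Past Work

Tuninetti [1] extended the two-user bounds of Kramer [2] and of Etkin, Tse and Wang [3] to any memoryless $K$-IFC. Later two-user bounds use richer genies [4] or auxiliary receivers [5], [6]. A $K$-user genie bound in [7] gives the sum-capacity of small perturbations of certain interference-free channels. Nam [8] derived further genie-aided bounds for the Gaussian $K$-IFC.

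For the symmetric Gaussian $K$-IFC, lattice codes achieve capacity under very strong interference [9]. The work closest to our Gaussian result is by Ordentlich, Erez and Nazer [10]. Using compute-and-forward [11], they approximate the sum-capacity outside an outage set of gains, with a gap that grows with $K$. Their achievable rates drop near simple rational gains. Nam's large-$K$ bounds show no such drops, and he suggested that the capacity may not fluctuate much either [8].

Almost every real Gaussian $K$-IFC has $K/2$ degrees of freedom (DoF) [12]. Etkin and Ordentlich [13] used additive combinatorics to show that nonzero rational gains give strictly fewer; see also [14]. Their bound averages over three-user subnetworks, so it cannot fall below $K/3$. Three-user problems over finite fields are studied in [15], [16]. We know of no earlier bound that is sublinear in $K$ for all fully connected channels with bounded integer gains, or over a fixed prime field.

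Several of our tools are borrowed:

- Linear programs over information quantities follow Yeung [17].
- Receivers that are not part of the network appear in [5].
- Submodularity for sums of independent variables goes back to Kaimanovich and Vershik [18]. Together with independent copies, it underlies entropic sumset theory [19].
- Writing an integer multiple as a sum of copies is a standard sumset device, used for instance in [16].

### B. Contributions and Paper Organization

1. Section II states the general outer bound, which implies both families of inequalities in [1, Th. 1].
2. Section III evaluates it for real Gaussian channels with commensurate cross gains. For symmetric channels with $K\to\infty$, this gives the sum-capacity per user exactly when $\mu\le|g|\sqrt P$, and to within $0.161$ bit otherwise. There is no outage set. We also find the growth rate in $K$ of the DoF for rational gains $a/b$ with $a\ge2$.
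3. Section IV treats fully connected linear channels over a prime field.

Section V lists what remains open. The Appendix contains the deferred proofs.

## II. Main Result

Fix an input law $P_Q\prod_kP_{X_k|Q}$ that meets the input cost constraints, if there are any. Given $Q$, let $(X'_1,\dots,X'_K)$ be an independent copy of the inputs, and put $\mathbf X=(X_1,\dots,X_K,X'_1,\dots,X'_K)$.

A *virtual receiver* is any channel with input $\mathbf X$ and a standard Borel output alphabet. We denote it by its output. Each $Y_k$ is a virtual receiver, and so is each subvector $X_T$ of $\mathbf X$. A tuple $(V,W)$ stands for a joint channel, whose coupling may be chosen freely.

Let $F$ assign a real number to every virtual receiver, and write $F(V|W)=F(V,W)-F(W)$. Call $F$ *admissible* for the input law if the following conditions hold.

- **(F1)** $F$ vanishes on constants, and $F(V)\le F(W)$ if $V$ is a degraded version of $W$.
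- **(F2)** $F(U|V,W)\le F(U|W)$ if $U$ and $V$ are independent given $(\mathbf X,W)$.
- **(F3)** $F(V,W|X_T)=F(V|X_T)+F(W|X_T)$ if the joint channel is $P_{V|X_T,X_A}P_{W|X_T,X_B}$ with $T,A,B$ disjoint.
- **(F4)** For each $k$, $F$ is unchanged when the roles of $X_k$ and $X'_k$ are exchanged.
- **(F5)** $F(V|W)\le I(\mathbf X;V|W,Q)$.

The hypotheses in (F1)–(F3) concern the transition laws only, not the input law.

**Theorem 1.** *Let $\mathcal O$ be the closure of the set of nonnegative rate tuples such that, for some input law and some admissible $F$,*
$$R_k\le F(Y_k)-F(Y_k|X_k),\qquad k\in[1:K].\tag{1}$$
*For every memoryless $K$-IFC, $\mathcal O$ contains the capacity region. Moreover, $\mathcal O$ is contained in the closure of the region of [1, Th. 1], which is defined by (2) and (3) below.*

*Proof:* See the Appendix. For a given code, $F(V)$ is the information per channel use that $V$ would collect about all the codewords. ∎

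Some comments are in order.

1. Take an ordered set of users, relabeled $1,\dots,t$. Let $X_{\rm o}$ collect the other users' inputs, and let $\pi$ be a permutation of $[1:t]$. The inequalities of [1, Th. 1] are
$$\sum_{k\le t}R_k\le\sum_{k\le t}I(X_k,\dots,X_t;Y_k|X_{<k},Y_{<k},X_{\rm o},Q),\tag{2}$$
$$\sum_{k\le t}R_k\le\sum_{k\le t}I(\mathbf X;Y_k|S_{\pi_k},Q).\tag{3}$$
In [1], the side information $S_j$ is described as output $j$ conditioned on its own input. We read this as $S_j=(X'_j,Y'_j)$, where $Y'_j$ is output $j$ with $X_j$ replaced by $X'_j$. For additive channels it is equivalent to interference plus noise. The entropy form of (3) in [1], conditioned on $Q$, is the same bound, because the terms $H(Y_k|\mathbf X)-H(Y'_{\pi_k}|\mathbf X)$ sum to zero.

2. For a fixed input law, a finite list of virtual receivers gives a finite linear program whose data are single-letter mutual informations. Each converse below uses only a finite list.

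3. Each of (F1)–(F5) is a familiar property of mutual information. The gain comes from imposing them jointly on many receivers that do not exist in the network.

4. We do not claim that $\mathcal O$ implies the bounds of [4]–[8] on every channel. Example 3 gives channels on which it beats (2), (3) and every two-user bound applied to groups of users.

We will use the quantity
$$J_T(V)=F(V)-F(V|X_T)=F(X_T)-F(X_T|V),$$
which has three properties.

- **(J1)** $0\le J_T(V)\le J_T(W)$ if $V$ is a degraded version of $W$. To see this, generate $V$ from $W$. Then (F1) and (F2) give $F(X_T|W)=F(X_T|V,W)\le F(X_T|V)\le F(X_T)$.
- **(J2)** $J_T(V,W)\le J_T(V)+J_T(W)$ under the hypothesis of (F3). This follows from (F3) and from $F(V,W)\le F(V)+F(W)$, which is a case of (F2).
- **(J3)** $F(V|X_T)=F(V)$ if $V$ does not depend on $X_T$. This is (F3) with no conditioning.

## III. Gaussian Channels

Subsection III-A sets up the model and the rules we need. Subsection III-B proves the converse, and Subsection III-C identifies cases where it is tight.

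### A. The Gaussian Channel Model

We consider the real channel
$$Y_k=X_k+\sum_{j\ne k}h_{kj}X_j+Z_k,\qquad Z_k\sim\mathcal N(0,1),\qquad \mathbb E[X_k^2]\le P.$$
A complex channel with real gains amounts to two uses of this one.

Let $g\neq0$. The channel is *$(g,M)$-commensurate* if $h_{kj}=g/m_{kj}$ for nonzero integers $m_{kj}$ with $|m_{kj}|\le M$. It is *symmetric* if every cross gain equals $g$. Define
$$q(a,b)=a^2+P(a-bg)^2,\qquad \mu=\min_{a,b\in\mathbb Z,\ a\ge1}q(a,b).$$

A *form* is a linear combination $A=\sum_jc_jX_j$. Forms are *disjoint* if they involve no common user. Fix an admissible $F$, and let $Z,\tilde Z$ denote fresh independent standard Gaussians. For $s\ge0$ and disjoint forms $A,B$, put
$$f_s(A)=F(A+\sqrt sZ),\qquad \delta_s(B|A)=f_s(A+B)-f_s(A).$$
If $T$ contains the users of $B$ and none of those of $A$, then (F1) and (J3) give
$$\delta_s(B|A)=J_T(A+B+\sqrt sZ)\ge0.$$
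Thus $\delta_s(B|A)$ measures how much of $B$ remains visible behind $A$. Constraint (1) reads $R_k\le\delta_1(X_k|\sum_{j\ne k}h_{kj}X_j)$.

**Lemma 1.**

*(i) If $A_1$ and $A_2$ are disjoint from each other and from $B_1,B_2$, then*
$$\delta_{s_1+s_2}(B_1+B_2|A_1+A_2)\le\delta_{s_1}(B_1|A_1)+\delta_{s_2}(B_2|A_2).$$
*In particular, $\delta_s(B|A)$ does not increase when $s$ grows or when new users are added to $A$.*

*(ii) For pairwise disjoint $A,B,C$,*
$$\delta_s(B+C|A)\le\delta_s(B|A)+\delta_s(C|A),\qquad \delta_s(B|A)\le\delta_s(C|A)+\delta_s(B|C).$$

*(iii) $\delta_{c^2s}(cB|cA)=\delta_s(B|A)$ for $c\ne0$.*

*(iv) $f_s(\sum_jc_jX_j)\le\frac12\log(1+P\sum_jc_j^2/s)$ for $s>0$.*

*Proof:* For (i), let $T$ be the set of users in $B_1$ or $B_2$. Put $V=A_1+B_1+\sqrt{s_1}Z$ and $W=A_2+B_2+\sqrt{s_2}\tilde Z$. By (J1) and (J2), $J_T(V+W)\le J_T(V)+J_T(W)$. Monotonicity is the case $B_2=0$.

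For (ii), note that
$$\delta_s(B|A)\le\delta_s(B+C|A)=\delta_s(C|A)+\delta_s(B|A+C).$$
By (i), the last term is at most each of $\delta_s(B|A)$ and $\delta_s(B|C)$.

Part (iii) follows from (F1). Part (iv) follows from (F5), since the inputs are independent given $Q$ and the Gaussian law maximizes entropy. ∎

### B. Outer Bound for Commensurate Gains

**Theorem 2.** *Fix $g\ne0$ and integers $M\ge1$, $a\ge1$ and $b$. There are constants $c$ and $K_0$, depending only on $(g,M,a,b)$, with the following property. For all $K\ge K_0$, all $P>0$ and every $(g,M)$-commensurate channel, each point of $\mathcal O$ satisfies*
$$\frac1K\sum_kR_k\le\frac12\log q(a,b)+\frac L\ell\log a+c\,\frac{\log\ell}{\ell}\Big(1+\frac L\ell\Big),\tag{4}$$
*where $\ell=\log K$ and $L=\log(1+P)$.*

The proof has two parts. Lemma 2 shows that the interference from many users hides integer multiples of a typical interferer. Lemma 3 shows that a few users, weighted by powers of $a$, hide all but about $\log a$ nats of another user.

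Let $(j_0,\dots,j_{K-1})$ be a uniformly random ordering of the users, and let $\mathbb E$ average over it. Put
$$k=j_0,\qquad U_l=X_{j_l},\qquad A_l=h_{kj_l}U_l\quad(l\ge1),\qquad N=\sum_{l\ge K/2}A_l .$$
The form $N$ has $\lfloor K/2\rfloor$ terms. The sequence $(U_l)_{l\ge0}$ is exchangeable, and so is $(A_l)_{l\ge1}$. By Lemma 1(i), any rates satisfying (1) obey
$$\frac1K\sum_{k}R_k\le\mathbb E\,\delta_1(U_0|N).\tag{5}$$

**Lemma 2.** *Let $m_0$ and $\rho$ be positive integers with $\rho+1<K/2$ and $\rho m_0\le K$. Put $\beta=\frac12\log(1+5K^5g^2P)$. Then*
$$\mathbb E\max_{m\in\mathbb Z,\ |m|\le m_0}\delta_1(mA_1|N)\le2\Big(\frac1\rho+\frac{\rho^3m_0^2}K\Big)\beta .$$

*Proof:* *Step 1: nonnegative multiples.* Let $\nu\in[1:K]$ and $\tau=\lfloor\lfloor K/2\rfloor/\nu\rfloor$, so that $\tau+1\ge K/(2\nu)$. Choose disjoint partial sums $N_1,\dots,N_\nu$ of $N$, each over $\tau$ fixed positions. For $0\le m\le\nu$, write $mA_1$ as a sum of $m$ copies of $A_1$ and $\nu-m$ zero forms. Lemma 1(i) gives
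$$\delta_1(mA_1|N)\le\sum_{i=1}^\nu\delta_{1/\nu}(A_1|N_i).$$

Adding one user at a time expresses $f_{1/\nu}(A_1+N_i)$ as a sum of $\tau+1$ increments. By exchangeability and monotonicity, each increment has mean at least $\mathbb E\,\delta_{1/\nu}(A_1|N_i)$. By Lemma 1(iv), their sum is at most $\beta$. Hence
$$\mathbb E\max_{0\le m\le\nu}\delta_1(mA_1|N)\le\frac{\nu\beta}{\tau+1}\le\frac{2\nu^2\beta}K.\tag{6}$$

*Step 2: a change of sign.* Put $G=\sum_{l=2}^{\rho+1}(l-2)A_l$, $s=m_0^{-2}$ and $s'=s/(5\rho^2)$. For $i\in[1:\rho+2]$, consider the two-antenna virtual receiver
$$V_i=\Big(\sum_{l=i}^{\rho+1}A_l+\sqrt{s'}Z,\ \ \sum_{l=i}^{\rho+1}(l-1)A_l+\sqrt{s'}\tilde Z\Big).$$
By (F2) and Lemma 1(iv), $F(V_1)\le2\beta$. For $i\le\rho+1$, (F1) and (J3) give $F(V_i)-F(V_{i+1})=J_{\{j_i\}}(V_i)$.

The second component of $V_i$ minus $i$ times the first is
$$-A_i+\sum_{l=i+1}^{\rho+1}(l-i-1)A_l$$
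plus Gaussian noise of variance $(1+i^2)s'\le s$. By (J1), exchangeability and monotonicity, $\mathbb E\,J_{\{j_i\}}(V_i)\ge\mathbb E\,\delta_s(-A_1|G)$. Summing over $i$ yields
$$\mathbb E\,\delta_s(-A_1|G)\le\frac{2\beta}{\rho+1}.\tag{7}$$

*Step 3: negative multiples.* For $1\le m\le m_0$, Lemma 1(i)–(iii) gives
$$\begin{aligned}
\delta_1(-mA_1|N)&\le\delta_1(mG|N)+\delta_1(-mA_1|mG)\\
&\le\sum_{l=3}^{\rho+1}\delta_1\big(m(l-2)A_l\,\big|\,N\big)+\delta_s(-A_1|G).
\end{aligned}$$
Apply (6) with $\nu=\rho m_0$ to each of these $\rho-1$ summands, and once more to the nonnegative multiples of $A_1$. Adding (7) proves the lemma. ∎

**Lemma 3.** *For integers $a\ge1$ and $1\le r<K$, and for $s>0$,*
$$\mathbb E\,\delta_s\Big(U_0\,\Big|\sum_{l=1}^ra^lU_l\Big)\le\log a+\frac{\log(1+(r+1)P/s)}{2(r+1)}.$$

*Proof:* Telescoping and Lemma 1(iii) give
$$f_s\Big(\sum_{l=0}^ra^lU_l\Big)=\sum_{i=0}^r\delta_{s/a^{2i}}\Big(U_i\,\Big|\sum_{l=i+1}^ra^{l-i}U_l\Big).$$
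By exchangeability and monotonicity, each of the $r+1$ summands has mean at least the quantity to be bounded. By Lemma 1(iv), their sum is at most $r\log a+\frac12\log(1+(r+1)P/s)$. ∎

*Proof of Theorem 2:* If $b=0$, the bound follows from $R_k\le\frac12\log(1+P)$. Assume $b\ne0$. For $1\le r<K/2$, put $W=\sum_{l=1}^ra^{l-1}U_l$. By Lemma 1(ii),
$$\delta_1(U_0|N)\le\delta_1(gbW|N)+\delta_1(U_0|gbW).\tag{8}$$

The $l$-th term of $gbW$ is $b\,a^{l-1}m_{kj_l}A_l$. This is an integer multiple of $A_l$, with multiplier at most $m_0=|b|Ma^{r-1}$ in absolute value. Lemma 1(ii), exchangeability and Lemma 2 give
$$\mathbb E\,\delta_1(gbW|N)\le2r\Big(\frac1\rho+\frac{\rho^3m_0^2}K\Big)\beta.\tag{9}$$

For the other term in (8), write $U_0=\theta U_0+(gb/a)U_0$ with $\theta=1-gb/a$. Let $\eta\in(0,1)$ and $s=\eta a^2/(gb)^2$. By Lemma 1(i) and (iii),
$$\delta_1(U_0|gbW)\le\delta_{1-\eta}(\theta U_0|0)+\delta_s(U_0|aW).$$
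Now apply Lemma 1(iv) and Lemma 3, and use $a^2(1+\theta^2P)=q(a,b)$. This gives
$$\mathbb E\,\delta_1(U_0|gbW)\le\frac12\log\frac{q(a,b)}{1-\eta}+\frac{\log(1+(r+1)P/s)}{2(r+1)}.\tag{10}$$

Choose $\eta=1/\ell$, $\rho=\lceil\ell^4\rceil$, and
$$r=\Big\lfloor\frac{\ell-16\log\ell}{2\log a}\Big\rfloor\ \text{ if }a\ge2,\qquad r=\lceil\ell^2\rceil\ \text{ if }a=1.$$
All implied constants below depend only on $(g,M,a,b)$. We have $r=O(\ell^2)$ and $m_0^2=O(K\ell^{-16})$, so the hypotheses of both lemmas hold for large $K$.

Since $\beta=O(\ell+L)$, the right side of (9) is $O((\ell+L)/\ell^2)$. In (10),
$$\log(1+(r+1)P/s)\le L+O(\log\ell),\qquad \frac1{2(r+1)}\le\frac{\log a}\ell+O\Big(\frac{\log\ell}{\ell^2}\Big).$$
Substituting into (8) and (5) gives (4). ∎

### C. Many-User Sum-capacity of Symmetric Channels

**Theorem 3.** *Consider the real symmetric channel with $g\ne0$ and $P>0$.*

*(a) If $\mu\le|g|\sqrt P$, then*
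$$\lim_{K\to\infty}\frac{C_\Sigma}K=\frac12\log\ \min_{a,b\in\mathbb Z,\ a\ge1}\big(a^2+P(a-bg)^2\big).\tag{11}$$

*(b) For all $g\neq0$ and $P>0$, every limit point of $C_\Sigma/K$ lies between $\frac12\log\mu-\frac12\log\frac54$ and $\frac12\log\mu$.*

*(c) In any compact interval of positive length that excludes $0$, the fraction of gains $g$ with $\mu\le|g|\sqrt P$ tends to $3/\pi\approx0.955$ as $P\to\infty$.*

*Proof:* Theorem 2 with a minimizing pair $(a,b)$ gives $\limsup_KC_\Sigma/K\le\frac12\log\mu$. The Appendix shows that, for every $K\ge2$,
$$C_\Sigma/K\ge\tfrac12\log\min\{\mu,\ |g|\sqrt P\}.\tag{12}$$
This proves (a).

For (b), let $y=g^2P$. Taking $a=1$ and $b$ nearest to $1/g$ gives $\mu\le1+y/4$. There are three cases.

- If $y\le1$, then $\mu\le5/4$, and $C_\Sigma\ge0$ suffices.
- If $1<y\le4/3$, then $\mu\le\frac54\sqrt y$, and (12) suffices.
- If $y>4/3$, note that the binary quadratic form $q$ has determinant $y$. By Hermite's bound, some nonzero integer pair has $q\le2\sqrt{y/3}$. This pair has $a\ne0$, because $q(0,b)\ge y>2\sqrt{y/3}$ for $b\neq0$. Hence $\mu\le\frac2{\sqrt3}\sqrt y<\frac54\sqrt y$, and (12) again suffices.

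Part (c) is proved in the Appendix. ∎

The determinant of $q$ also gives
$$q(a,b)\,q(a',b')\ge g^2P\,(ab'-a'b)^2.\tag{13}$$
Consequently, any coprime pair with $a\geq1$ and $q(a,b)\le|g|\sqrt P$ is a minimizer in (11).

**Example 1.** The pair $(1,0)$ qualifies exactly when $g^2\ge(1+P)^2/P$, and (11) then equals $\frac12\log(1+P)$. This is the very strong interference regime of [9]. Every other coprime pair contributes a further regime.

**Example 2.** Let $g=a/b$ in lowest terms with $a\ge1$. Then
$$\lim_{K\to\infty}C_\Sigma/K=\log a\qquad\text{for all }P\ge a^2b^2.$$
For $g=3/2$, the limit stays at $\log3$ however large the power is. For a badly approximable gain such as $\sqrt2$, the product $a|a-bg|$ is bounded away from zero. Since $q(a,b)\ge2\sqrt P\,a|a-bg|$, (12) then gives $\frac14\log P-O(1)$ per user. With many users, the drops at rational gains are therefore a property of the capacity itself.

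**Example 3.** Let $g>0$, $g\ne1$ and $\gamma=\min\{1,g^2,(1-g)^2/4\}$. For every $K$, the point $R_k=\frac14\log(1+\gamma P)$ satisfies (2), (3) and all two-user bounds. To check this, take independent $\mathcal N(0,P)$ inputs.

- The right side of (2) equals $\sum_kI(X_k;Y_{\le k}|X_{<k},X_{\rm o})$. For $k\ge2$ and given $X_1$, the difference $Y_k-Y_1$ shows $(1-g)X_k$ in uncorrelated noise of variance at most $4$. So the sum is at least $\frac{t-1}2\log(1+\gamma P)$, which suffices for $t\ge2$. For $t=1$ it is $\frac12\log(1+P)$.
- The signal $S_j$ does not depend on $X_j$. Hence $I(\mathbf X;Y_k|S_j)$ is at least the information between $X_j$ and $Y_k$ given all other inputs, which is at least $\frac12\log(1+\gamma P)$. This gives (3).
- Merge users into two cooperating groups and silence the rest. When a group of $t$ users transmits alone, its channel matrix has singular values $|1-g|$ and $1+(t-1)g$. The group can then send $\frac t2\log(1+\gamma P)$. Time sharing achieves the stated point, so no valid two-user outer bound excludes it.

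For $g=a/b$ these bounds grow without limit in $P$, while the true limit is $\log a$.

Theorem 2 is uniform in $P$, so it also controls the DoF, defined as $d=\limsup_{P\to\infty}C_\Sigma/(\frac12\log P)$.

**Corollary 4.** *As $K\to\infty$:*

*(a) The symmetric channel with $g=a/b$ in lowest terms and $a\ge2$ has*
$$d=(2+o(1))\,\frac{K\log a}{\log K}.$$

*(b) Fix $M$ and let $\lambda=\operatorname{lcm}(1,\dots,M)$. Uniformly over channels whose direct and cross gains are nonzero integers in $[-M,M]$,*
$$d\le(2\log\lambda+o(1))\,\frac K{\log K}.$$

*Proof:* The upper bound in (a) is (4) with $q(a,b)=a^2$.

For (b), divide output $k$ by its direct gain $h_{kk}$ and reduce every noise variance to $M^{-2}$. After rescaling, this is a $(\lambda,\lambda M)$-commensurate channel with power $M^2P$. Apply (4) with $(a,b)=(\lambda,1)$.

For the lower bound in (a), we use a multilevel constellation of the kind found in [13], [14]. Let $B=a\lceil\sqrt K\log K\rceil$ and
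$$X_k=\sum_{l=1}^m\Big(\xi_{kl}-\frac{a-1}2\Big)B^l,$$
with independent digits $\xi_{kl}$ uniform on $[0:a-1]$. The power is at most $a^2B^{2m}$.

In $bY_k/B^l$, the levels below $l$ and the noise have zero mean and total variance $O(K/B^2)$. Up to a known constant, the remaining levels form an integer congruent to $b\,\xi_{kl}$ modulo $a$. Since $b$ is invertible modulo $a$, rounding recovers $\xi_{kl}$ with error probability $O(1/\log^2K)$, by Chebyshev's inequality.

Fano's inequality gives $I(X_k;Y_k)\ge\sum_lI(\xi_{kl};Y_k)\ge m(\log a-o(1))$, uniformly in $m$. Letting $m\to\infty$ yields $d/K\ge(\log a-o(1))/\log B$. Finally, $\log B=(\frac12+o(1))\log K$. ∎

## IV. Finite-Field Channels

**Theorem 5.** *Let $p$ be prime, and let $Y_k=\sum_jh_{kj}X_j+Z_k$ over $\mathbb F_p$. Assume that all gains are nonzero and that the noise is independent of the inputs. Then every point of $\mathcal O$ satisfies*
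$$\sum_kR_k\le2(p-1)\sqrt{2K}\,\log p .$$

*Proof:* Define $f$ and $\delta$ as before, without noise. Lemma 1(i)–(iii) holds with the same proof, and $f\le\log p$ by (F5). Each rate is at most $\log p$, so we may assume $K>8(p-1)^2$.

Let $r=\lfloor\sqrt{K/2}/(p-1)\rfloor$ and $W=\sum_{l=1}^rU_l$. By (J1) and Lemma 1,
$$R_k\le\delta(h_{kk}U_0|N)\le\sum_{l=1}^r\delta(h_{kk}U_l|N)+\delta(U_0|W).$$
Each $h_{kk}U_l$ equals $mA_l$ for some $m\in[1:p-1]$. The proof of (6), with $\nu=p-1$ and $\beta=\log p$, bounds the mean of each summand by $2(p-1)^2\log p/K$. The telescoping in Lemma 3, with $a=1$, gives $\mathbb E\,\delta(U_0|W)\le\log p/(r+1)$. Therefore
$$\frac1K\sum_kR_k\le\Big(\frac{2r(p-1)^2}K+\frac1{r+1}\Big)\log p\le2(p-1)\sqrt{2/K}\,\log p.\qquad∎$$

For comparison, take the noiseless symmetric channel with $g\notin\{0,1\}$. The argument of Example 3, with uniform inputs, shows that (2) and (3) allow the sum-rate $\frac K2\log p$. On this channel Theorem 1 improves on [1] by a factor of order at least $\sqrt K$.

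## V. Conclusions

Imposing elementary information inequalities on a large family of virtual receivers tightens the general outer bound of [1]. For real symmetric Gaussian channels with $\mu\le|g|\sqrt P$, the resulting bound proves that lattice alignment is sum-rate optimal per user as $K\to\infty$.

Several questions remain open. A gap of at most $0.161$ bit is left when $\mu>|g|\sqrt P$. The error term in (4) decays slowly, so we obtain no new exact capacity for a fixed $K$. Non-real gains are not covered, and we do not know whether the order $\sqrt K$ in Theorem 5 is attained.

## Appendix

**Proof that $\mathcal O$ is an outer bound.** Given a code of length $n$, encode two independent message tuples to obtain $\mathbf X^n$. Let $Q$ be uniform on $[1:n]$, and take the law of $(Q,\mathbf X_Q)$ as the input law. Use each virtual receiver memorylessly, and set
$$F(V)=\tfrac1nI(\mathbf X^n;V^n).$$
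This is finite because the codebooks are finite. Also $F(V|W)=\frac1nI(\mathbf X^n;V^n|W^n)$. We check the five conditions.

- (F1) is data processing.
- (F2) holds because $I(\mathbf X^n;U^n|V^n,W^n)\le I(\mathbf X^n,V^n;U^n|W^n)=I(\mathbf X^n;U^n|W^n)$.
- (F3) holds because $(X_A^n,V^n)$ and $(X_B^n,W^n)$ are independent given $X_T^n$.
- (F4) holds because the exchange preserves the law of $\mathbf X^n$.
- (F5) follows from the chain rule and memorylessness:
$$I(\mathbf X^n;V^n|W^n)\le\sum_iI(\mathbf X^n,W^n,V^{i-1};V_i|W_i)=\sum_iI(\mathbf X_i;V_i|W_i).$$

Finally, $F(Y_k)-F(Y_k|X_k)=\frac1nI(X_k^n;Y_k^n)\ge R_k-o(1)$ by Fano's inequality. Taking the closure completes the proof. ∎

**Proof that (1) implies (2).** By (J1) and (J3),
$$R_k\le J_{\{k\}}(Y_{\le k},X_{<k},X_{\rm o})=F(Y_{\le k}|X_{<k},X_{\rm o})-F(Y_{\le k}|X_{\le k},X_{\rm o}).$$
Summing over $k\le t$ gives
$$\sum_{k\le t}R_k\le\sum_{k\le t}F(Y_k|Y_{<k},X_{<k},X_{\rm o})-F(Y_{\le t}|X_{\le t},X_{\rm o}).$$
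The subtracted term is nonnegative by (F1). Applying (F5) to the others gives (2), for any coupling of the outputs. ∎

**Proof that (1) implies (3).** Let $j=\pi_k$. By (J3), (F1) and (F4), in that order,
$$F(Y_k)=F(Y_k|X'_j)\le F(Y'_j|X'_j)+F(Y_k|S_j)=F(Y_j|X_j)+F(Y_k|S_j).$$
Insert this in (1) and sum over $k\le t$. The terms $F(Y_j|X_j)$ cancel because $\pi$ is a permutation. Then (F5) gives (3). ∎

**Proof of (12).** The scheme is single-layer lattice alignment [9], [10], with the dithered Gaussian shaping of [20]. We analyze it with the mean value formula of Siegel [21] and Rogers [22]. For $n\ge3$ and $v>0$, there is a random lattice $\Lambda\subset\mathbb R^n$ of covolume $v$ such that every Borel function $\psi\ge0$ on $\mathbb R^n\times\mathbb R^n$ satisfies
$$\mathbb E\sum_{z\in\Lambda^2}\psi(z)=\psi(0)+\frac1{v^2}\int\psi+\frac1v\sum_{(x,y)}\int_{\mathbb R^n}\psi(xu,yu)\,du.\tag{14}$$
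The last sum runs over coprime integer pairs, up to a common sign.

We may assume $g^2P\ge1$, since (12) is otherwise trivial. Put
$$\kappa=\min\{\mu,|g|\sqrt P\},\qquad\sigma^2=P/\kappa,\qquad v=(2\pi e\sigma^2)^{n/2}.$$
Fix a lattice $\Lambda$ of covolume $v$. Let the inputs be independent $\mathcal N(0,PI_n)$ vectors, and let $D=(D_j)_j$ with $D_j=X_j\bmod\Lambda$.

The inputs are independent given $D$. Use $D$ as a time-sharing variable and treat interference as noise on blocks of length $n$. This achieves all the rates $\frac1nI(X_k;Y_k|D)$ simultaneously [23, Ch. 6]. Since $h(D_k)\le\log v$,
$$H(X_k|D)=h(X_k)-h(D_k)\ge\tfrac n2\log\kappa .$$
It remains to find lattices with $H(X_k|Y_k,D)=o(n)$.

Let $S=\sum_{j\ne k}X_j$ and $E=(X_k,S)-\mathbb E[(X_k,S)|Y_k]$. Then $E$ consists of $n$ independent Gaussian pairs. Their inverse covariance matrix has the quadratic form
$$\Phi(x,y)=\frac{x^2}P+\frac{y^2}{(K-1)P}+(x+gy)^2 .$$
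We have $P\Phi(x,y)\ge q(x,-y)\ge\min\{\mu,g^2P\}$ on nonzero integer pairs, and $\det\Phi\ge g^2/P$. Hence
$$\sigma^2\Phi(x,y)\ge1\ \text{ on }\mathbb Z^2\setminus\{0\},\qquad\sigma^4\det\Phi\ge1.\tag{15}$$

The pair $(Y_k,D)$ determines $E\bmod\Lambda^2$, and $(Y_k,E)$ determines $X_k$. If $\varphi$ is the density of $E$, it follows that
$$H(X_k|Y_k,D)\le H(E\,|\,E\bmod\Lambda^2)=\mathbb E\log\sum_{z\in\Lambda^2}\frac{\varphi(E+z)}{\varphi(E)}.\tag{16}$$

Whiten $E$ into two independent standard Gaussian $n$-vectors, and let $\Omega$ be their $2\times2$ Gram matrix. Let $\Delta$ be the operator norm of $\Omega-nI$, so that $\mathbb E\Delta=O(\sqrt n)$. For fixed $E$, apply (14) to the sum in (16). Its three parts are as follows.

- The zero term is $1$.
- The full integral contributes $(\sigma^4\det\Phi)^{-n/2}e^{(\operatorname{tr}\Omega-2n)/2}$. By (15), this is at most $e^\Delta$.
- The pair $(x,y)$ contributes $(\sigma^2\Phi(x,y))^{-n/2}e^{(w^{\mathsf T}\Omega w-n)/2}$ for some unit vector $w$. For $n\ge4$, (15) bounds this by $(\sigma^2\Phi(x,y))^{-2}e^\Delta$.

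The series $\sum\Phi(x,y)^{-2}$ converges because $\Phi$ is positive definite. By Jensen's inequality, the average of the right side of (16) over $\Lambda$ is at most $\mathbb E\Delta+O(1)=O(\sqrt n)$. Some lattice does at least as well as this average. It serves all receivers, since the law of $E$ does not depend on $k$. ∎

**Proof of Theorem 3(c).** By symmetry, take $g>0$, and put $x=1/g$. A reduced fraction $b/a$ satisfies $q(a,b)\le g\sqrt P$ exactly when
$$a^2x^2+P(ax-b)^2\le x\sqrt P.\tag{17}$$
By (13), the sets of $x$ belonging to distinct fractions overlap in measure zero.

Restrict $x$ to $I=[x_0,x_1]\subset(0,\infty)$. The set (17) then lies between the two sets defined by $a^2w^2+P(ax-b)^2\le u\sqrt P$, with $(u,w)=(x_0,x_1)$ and $(u,w)=(x_1,x_0)$. Put $A^2=u\sqrt P/w^2$. Each such set is empty for $a>A$. For $a\le A$, it is an interval centered at $b/a$ of length
$$\frac{2w\sqrt{A^2-a^2}}{a\sqrt P}=O(P^{-1/4}/a).$$

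Let $\phi$ be Euler's function. The number of reduced fractions in $I$ with denominator $a$ is $\phi(a)|I|$, up to an error bounded by the number of divisors of $a$. These errors and the endpoints of $I$ contribute total length $O(P^{-1/4}\log^2P)$.

Since $\sum_{a\le t}\phi(a)/a\sim6t/\pi^2$, partial summation shows that the total length is asymptotic to
$$|I|\cdot\frac6{\pi^2}\cdot\frac{2w}{\sqrt P}\cdot\frac{\pi A^2}4=\frac3\pi\cdot\frac uw\,|I|.$$
Subdividing $I$ makes $u/w$ arbitrarily close to $1$. So the limiting fraction is $3/\pi$ in every interval of $x$. The map $x\mapsto1/x$ is smooth, so the same holds in every interval of $g$. ∎
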